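\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{consistency}{Assumption $\mathcal{A}$1}

\title{Asymptotic normality for incremental effect bounds:\\
a short proof from an exact bias identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under unmeasured confounding, the effect of an incremental propensity score
intervention can be bounded but not identified. Shen, Bacak and Kennedy (2026)
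gave a cross-fitted estimator of such bounds in Rosenbaum's sensitivity model,
and their main theorem states that it is asymptotically normal. We give a
simpler proof under the same conditions. In each treatment arm the estimated
influence function has three terms. We split the target into three matching
terms, and a single subtraction gives the bias exactly, already in factored
form. The argument treats both arms and both bounds at once, and it uses no
derivatives or Taylor expansions. The same identity shows that the density
condition and one rate condition can be dropped for binary outcomes.
\end{abstract}

\section{Introduction}

An observational study can rarely rule out unmeasured confounding. Sensitivity
analysis responds by limiting the strength of the confounding and reporting the
range of effects that remain possible. The endpoints of this range must be
estimated, so inference rests on a limit theorem for their estimators. When the
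estimators are built from influence functions and cross-fitting
\citep{chernozhukov2018,kennedy2024}, the main task in proving such a theorem is
to show that the bias is of second order in the nuisance errors.

Two lines of work meet in the problem considered here. The first concerns the
sensitivity model of \citet{rosenbaum2002}. In that model,
\citet{yadlowsky2022} bound counterfactual means and construct an orthogonal
score for the bounds. Their conditional bounds are expectiles in the sense of
\citet{newey1987}, a connection that \citet{dalal2025} carry over to continuous
treatments. The second concerns the incremental interventions of
\citet{kennedy2019}. Second-order remainders for these effects without
unmeasured confounding are derived there and by \citet{mcclean2022} and
\citet{schindl2024}, and \citet{levis2024} study bounds under other sensitivity
models.

\citet{shen2026} combine the two lines. Their Theorem~1 establishes asymptotic
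normality for an estimator of incremental effect bounds in Rosenbaum's model.
The only earlier proof we know of is the one in their appendix. It divides the
target into four functionals and states a separate remainder formula for each.
One of the four formulas is then derived, by differentiating the expectile
equation twice, inserting a Taylor expansion, and regrouping terms over seven
steps until the first-order errors cancel.

In this paper, we replace those calculations with one identity. The incremental
propensity score and the expectile are both weighted means. As a result, the two
correction terms in the influence function have conditional means that are
multiples of the errors in these two quantities, apart from one explicit term
that records outcomes falling between the true and estimated expectiles. We
telescope the target along the same two errors and subtract. The proof is
self-contained, and beyond algebra it needs only the Cauchy--Schwarz and
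Chebyshev inequalities and the basic limit theorems of probability.

The individual devices are familiar. The weighted-mean form of an expectile goes
back to \citet{newey1987}. Writing a bias as a product of errors is the usual
route to double robustness \citep{rotnitzky2021}, and is also the aim of the
remainder calculations cited above. Our bound on the one extra term is a margin
argument of the kind used by \citet{audibert2007}, and the cross-fitting step is
standard. Our contribution is the term-by-term matching that makes the expansions
unnecessary.

\section{Preliminaries}

In this section we fix notation and recall the intervention and the confounding
model.

We observe $n$ independent copies of $Z=(X,A,Y)$, with covariates $X$, treatment
$A\in\{0,1\}$ and a real outcome $Y$. The potential outcomes are $Y^0$ and $Y^1$.

\begin{consistency}[Consistency]
$Y=Y^A$.
\end{consistency}

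Let $\pi=\PP(A=1\mid X)$. For $a\in\{0,1\}$ write
\[
I_a=\one(A=a),\qquad \pi_a=\E(I_a\mid X),\qquad
\E_a(\cdot)=\E(\cdot\mid A=a,X),\qquad \mu_a=\E_a(Y),
\]
so that $\pi_1=\pi$ and $\pi_0=1-\pi$. We suppress the argument $X$, and we fix
versions of the conditional laws of $Y$, with finite means. The propensity score
may equal $0$ or $1$. For a possibly estimated function $s$, the quantities
$\PP s=\int s\,d\PP$ and $\|s\|=(\PP s^2)^{1/2}$ are computed over a fresh copy
of $Z$ with $s$ held fixed. The same applies to conditional expectations given
$X$ or $(A,X)$.

The incremental intervention with parameter $\delta\in(0,\infty)$ multiplies the
odds of treatment by $\delta$. It therefore assigns arm $a$ with probability
\[
q_a=\frac{\delta^a\pi_a}{D},\qquad\text{where } D=\delta\pi+1-\pi .
\]

\begin{definition}[\citealp{rosenbaum2002}]
The $\Gamma$-selection bias condition, for $\Gamma\in[1,\infty)$, holds if there
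is a variable $U$ such that $A\perp\!\!\!\perp Y^a\mid X,U$ and, at fixed $X$,
the odds of treatment given $(X,U)$ vary with $U$ by a factor of at most $\Gamma$.
\end{definition}

\section{Sensitivity model}

In this section we define the bounds to be estimated, in a notation that covers
both of them.

Take $\gamma=\Gamma$ for the lower bound and $\gamma=1/\Gamma$ for the upper
bound. We fix one of these choices and omit the superscripts $\pm$ of
\citet{shen2026}. Put
\[
\omega_t(y)=\one(y\ge t)+\gamma\one(y<t),\qquad
f_t(y)=\omega_t(y)(y-t)=(y-t)_+-\gamma(y-t)_- .
\]
The conditional expectile $\theta_a$ and its normalizing weight $\nu_a$ are
defined by
\begin{equation}\label{eq:theta}
\E_a\{f_{\theta_a}(Y)\}=0,\qquad \nu_a=\E_a\{\omega_{\theta_a}(Y)\}.
\end{equation}
There is exactly one root, since $t\mapsto\E_a\{f_t(Y)\}$ is Lipschitz and
decreases at rate at least $\min(1,\gamma)$. The target is
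\begin{equation}\label{eq:psi}
\psi=\E(q_1m_1+q_0m_0),\qquad m_a=\pi_a\mu_a+(1-\pi_a)\theta_a .
\end{equation}

Under Assumption $\mathcal A$1 and the $\Gamma$-selection bias condition,
$\theta_a$ bounds $\E(Y^a\mid A=1-a,X)$ \citep{yadlowsky2022}, and so $\psi$
bounds the incremental effect \citep[Proposition~1]{shen2026}. These facts give
$\psi$ its causal meaning. Our proofs use only the definitions \eqref{eq:theta}
and \eqref{eq:psi}.

\section{Estimation and inference}

In this section we recall the estimator, state an exact formula for its bias,
and give the limit theorem. The proofs are in the Appendix.

\subsection{Estimator}

With nuisance vector $\eta=(\pi,\mu_1,\mu_0,\theta_1,\theta_0,\nu_1,\nu_0)$, the
uncentered influence function of \citet{shen2026} is
\begin{align*}
\varphi={}&\frac{\delta\pi\{AY+(1-A)\theta_1\}+(1-\pi)\{(1-A)Y+A\theta_0\}}{D}
+\frac{\delta(A-\pi)}{D^2}(m_1-m_0)\\
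&+\frac{\delta(1-\pi)A}{D}\,\frac{f_{\theta_1}(Y)}{\nu_1}
+\frac{\pi(1-A)}{D}\,\frac{f_{\theta_0}(Y)}{\nu_0}.
\end{align*}
We take this formula as a definition, and never use the fact that it is an
influence function. Since $I_0-\pi_0=-(A-\pi)$, we have
$\varphi=\varphi_1+\varphi_0$, where
\begin{equation}\label{eq:arm}
\varphi_a=q_a\{I_aY+(1-I_a)\theta_a\}
+\frac{\delta(I_a-\pi_a)}{D^2}\,m_a
+I_aw_a\frac{f_{\theta_a}(Y)}{\nu_a},
\qquad w_a=\frac{\delta^a(1-\pi_a)}{D}.
\end{equation}
A hat on $\pi_a,D,q_a,w_a,m_a,\varphi_a$ or $\varphi$ means that $\eta$ is
replaced by an estimate $\hat\eta$, with $\hat\pi\in[0,1]$ and $\hat\nu_a>0$. We
write $\Delta s=\hat s-s$.

\begin{definition}[\citealp{shen2026}]\label{def:est}
Split the sample at random into a fixed number $K$ of folds, with sizes
satisfying $n_k/n\to1/K$. Let $\PP_n^k$ denote the average over fold $k$, and let
$\hat\varphi_{-k}$ use nuisance estimates fitted on the other folds. The
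estimator is
\[
\hat\psi=\frac1K\sum_{k=1}^K\PP_n^k\hat\varphi_{-k}.
\]
\end{definition}

Algorithm~1 of \citet{shen2026} splits the training folds once more, to fit
$\hat\theta_a$ and $\hat\nu_a$ on separate halves. This is a special case, since
Definition~\ref{def:est} allows any use of the training folds.

\subsection{Conditional bias}

Two further quantities appear in the bias:
\[
\tilde m_a=\pi_a\mu_a+(1-\pi_a)\hat\theta_a,\qquad
e_a=\E_a\big[\{\omega_{\hat\theta_a}(Y)-\omega_{\theta_a}(Y)\}(Y-\hat\theta_a)\big].
\]
The first is the conditional mean of the imputed outcome
$I_aY+(1-I_a)\hat\theta_a$. The second collects the outcomes that receive the
wrong weight when $\hat\theta_a$ replaces $\theta_a$.

\begin{lemma}\label{lem:bias}
For every $\hat\eta$ and each $a\in\{0,1\}$,
\begin{equation}\label{eq:bias}
\E(\hat\varphi_a\mid X)-q_am_a
=(q_a-\hat q_a)\Big(\frac{D}{\hat D}\hat m_a-\tilde m_a\Big)
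+\pi_a(\theta_a-\hat\theta_a)\Big(\frac{\nu_a}{\hat\nu_a}\hat w_a-w_a\Big)
+\frac{\pi_a\hat w_a}{\hat\nu_a}\,e_a .
\end{equation}
In particular, taking $\hat\eta=\eta$ gives $\E(\varphi_a\mid X)=q_am_a$.
\end{lemma}

Each of the first two terms is a product of two errors. The integrand of $e_a$
has size at most $|\gamma-1|\,|\Delta\theta_a|$ and is supported on an interval of
length $|\Delta\theta_a|$, so a bounded density makes the third term quadratic as
well.

\subsection{Asymptotic properties}

The next result is Theorem~1 of \citet{shen2026}, with the conditions in the same
order. Let $\sigma^2=\operatorname{var}\{\varphi(Z)\}$. As in the original
statement, standardizing by $\sigma$ presupposes $0<\sigma<\infty$. Conditions on
the estimates apply to each fold, and constants do not depend on $n$.

\begin{theorem}\label{thm:main}
Let $\psi$ be either the lower or the upper bound, and suppose that:
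\begin{enumerate}
\item $\delta$ and $\Gamma$ are fixed positive real numbers.
\item Almost surely, $|\hat\mu_a|,|\hat\theta_a|\le C_u<\infty$ and
$\hat\nu_a\ge C_l>0$, for $a=0,1$.
\item Given $A=a$ and $X=x$, the outcome has a density bounded by a constant $M$,
for all $a$ and $x$.
\item $\|\hat\varphi-\varphi\|=o_\PP(1)$.
\item $r_n=o_\PP(n^{-1/2})$, where
\[
r_n=\|\Delta\pi\|^2+\sum_a\Big(\|\Delta\pi\|\,\|\Delta\mu_a\|
+\|\Delta\pi\|\,\|\Delta\theta_a\|+\|\Delta\theta_a\|\,\|\Delta\nu_a\|
+\|\Delta\theta_a\|^2\Big).
\]
\end{enumerate}
Then
\[
\frac{\hat\psi-\psi}{\sigma/\sqrt n}\leadsto N(0,1).
\]
\end{theorem}

The original statement also bounds $\hat\nu_a$ from above and imposes Condition~5
on both bounds together; neither is needed. We do not assume positivity, nor
boundedness of $Y$, $\mu_a$ or $\theta_a$.

\begin{remark}
The original proof expands $g(t)=\E_a\{f_t(Y)\}$ to second order at $\theta_a$ and
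then averages a pointwise $o\{(\Delta\theta_a)^2\}$ term over $X$. That step needs
some further argument, because a bounded density gives $g''(t)$ only for almost
every $t$, and the remainder must be controlled uniformly in $X$. Neither question
arises with the exact formula \eqref{eq:bias}.
\end{remark}

Two supplements follow with little extra work.

\begin{proposition}\label{prop:extra}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $Y\in\{0,1\}$, and that $\mu_a>0$ and $\hat\theta_a\in[0,1]$
almost surely for $a=0,1$. Then Theorem~\ref{thm:main} holds without Condition~3,
and with the terms $\|\Delta\theta_a\|^2$ deleted from $r_n$.
\item[(b)] In Theorem~\ref{thm:main} and in part (a), $\sigma$ may be replaced by
$\hat\sigma$, where
$\hat\sigma^2=K^{-1}\sum_k\PP_n^k(\hat\varphi_{-k}^2)-\hat\psi^2$.
\end{enumerate}
\end{proposition}

Part (a) is relevant to the application in \citet{shen2026}, whose outcome is an
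indicator of offending and so has no density. It is known in related problems
that the density condition can be relaxed to admit binary outcomes; see
\citet{yadlowsky2022} and \citet[Section~5]{dalal2025}.

\section{Discussion}

We have reproved the asymptotic normality theorem of \citet{shen2026} from a
single bias identity. The saving comes from measuring the propensity error on the
scale of $q_a$ and holding the expectile weights at their true values. With these
two choices, the conditional mean of the estimated influence function and the
target have the same three-term form, and nothing has to be expanded.

Like the original theorem, our result is pointwise in $(\delta,\Gamma)$ and
concerns one time point. It does not address the two problems left open by
\citet{shen2026}, which are sharpness of the bounds and estimation with
time-varying treatments.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:bias}}

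\begin{proof}
We have
\begin{equation}\label{eq:two}
\delta(\pi_a-\hat\pi_a)=D\hat D\,(q_a-\hat q_a),\qquad
\E_a\{f_{\hat\theta_a}(Y)\}=\nu_a(\theta_a-\hat\theta_a)+e_a .
\end{equation}
The first identity holds for $a=1$ because $\pi\hat D-\hat\pi D=\pi-\hat\pi$, and
both sides change sign for $a=0$. The second holds because
$\E_a\{\omega_{\theta_a}(Y)(Y-\hat\theta_a)\}=\nu_a(\theta_a-\hat\theta_a)$ by
\eqref{eq:theta}.

Take the conditional mean of each of the three terms of $\hat\varphi_a$ in
\eqref{eq:arm}. By \eqref{eq:two},
\[
\E(\hat\varphi_a\mid X)=\hat q_a\tilde m_a
+(q_a-\hat q_a)\frac{D}{\hat D}\hat m_a
+\pi_a(\theta_a-\hat\theta_a)\frac{\nu_a}{\hat\nu_a}\hat w_a
+\frac{\pi_a\hat w_a}{\hat\nu_a}e_a .
\]
Since $m_a=\tilde m_a+(1-\pi_a)(\theta_a-\hat\theta_a)$ and
$q_a(1-\pi_a)=\pi_aw_a$, the target splits in the same way:
\[
q_am_a=\hat q_a\tilde m_a+(q_a-\hat q_a)\tilde m_a
+\pi_a(\theta_a-\hat\theta_a)w_a .
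\]
Subtracting gives \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Bias.} Let $\lesssim$ hide constants that depend only on
$(\delta,\gamma,C_l,C_u,M)$. Because $D\ge\min(1,\delta)$, each of $D$, $q_a$ and
$w_a$ is a bounded Lipschitz function of $\pi\in[0,1]$. Thus
$|\Delta q_a|\lesssim|\Delta\pi|$, and by Condition~2,
\begin{align*}
\Big|\frac{D}{\hat D}\hat m_a-\tilde m_a\Big|
&=\Big|\pi_a\Delta\mu_a+(\hat\mu_a-\hat\theta_a)\Delta\pi_a
-\frac{\hat m_a}{\hat D}\Delta D\Big|\lesssim|\Delta\mu_a|+|\Delta\pi|,\\
\Big|\frac{\nu_a}{\hat\nu_a}\hat w_a-w_a\Big|
&=\Big|\Delta w_a-\frac{\hat w_a}{\hat\nu_a}\Delta\nu_a\Big|
\lesssim|\Delta\pi|+|\Delta\nu_a|.
\end{align*}
The weights $\omega_{\hat\theta_a}(Y)$ and $\omega_{\theta_a}(Y)$ agree unless $Y$
lies between $\theta_a$ and $\hat\theta_a$. On that event
$|Y-\hat\theta_a|\le|\Delta\theta_a|$, and by Condition~3 its conditional
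probability is at most $M|\Delta\theta_a|$. Hence
$|e_a|\le|\gamma-1|M(\Delta\theta_a)^2$. Insert these bounds in \eqref{eq:bias},
sum over $a$ and average over $X$. The Cauchy--Schwarz inequality and Condition~5
give
\begin{equation}\label{eq:small}
|\PP\hat\varphi-\psi|\lesssim r_n=o_\PP(n^{-1/2}).
\end{equation}

\emph{Cross-fitting.} By Lemma~\ref{lem:bias}, $\PP\varphi=\psi$. Put
$d_k=\hat\varphi_{-k}-\varphi$. We may work on the event $\|d_k\|<\infty$, whose
probability tends to one. Then
\[
\PP_n^k\hat\varphi_{-k}-\psi
=(\PP_n^k-\PP)\varphi+(\PP_n^k-\PP)d_k+(\PP\hat\varphi_{-k}-\psi).
\]
The last term is $o_\PP(n^{-1/2})$ by \eqref{eq:small}. Given the split and the
fitted nuisances for fold $k$, the middle term has mean zero and variance at most
$\|d_k\|^2/n_k$. So for every $\epsilon>0$, Chebyshev's inequality and
Condition~4 give
\[
\PP\big\{\sqrt{n_k}\,|(\PP_n^k-\PP)d_k|>\epsilon\big\}
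\le\E\min\big(1,\|d_k\|^2/\epsilon^2\big)\to0 .
\]
Therefore
\[
\sqrt n(\hat\psi-\psi)=\frac1K\sum_{k=1}^K\sqrt n\,(\PP_n^k-\PP)\varphi+o_\PP(1).
\]
The $K$ summands are independent, and each converges in distribution to
$N(0,K\sigma^2)$ by the central limit theorem. Their average therefore converges
to $N(0,\sigma^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extra}}

\begin{proof}
(a) Solving \eqref{eq:theta} gives
$\theta_a=\mu_a/\{\mu_a+\gamma(1-\mu_a)\}\in(0,1]$. At $Y=1$, both weights in $e_a$
equal $1$. At $Y=0$, both equal $\gamma$ unless $\hat\theta_a=0$, and in that case
$Y-\hat\theta_a=0$. Hence $e_a=0$. The proof of Theorem~\ref{thm:main} used
Condition~3 and the terms $\|\Delta\theta_a\|^2$ only to control $e_a$.

(b) Given the split and the fitted nuisances for fold $k$, the average
$\PP_n^k(d_k^2)$ has mean $\|d_k\|^2$. It is therefore $o_\PP(1)$, by Markov's
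inequality and Condition~4. The triangle inequality in $L_2(\PP_n^k)$ and the law
of large numbers then give $\PP_n^k(\hat\varphi_{-k}^2)\to\PP(\varphi^2)$ in
probability. Since $\hat\psi\to\psi=\PP\varphi$ in probability, $\hat\sigma$ is
consistent for $\sigma$, and Slutsky's theorem applies.
\end{proof}

\end{document}
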